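# Learning Coefficients beyond Semiregularity: Univariate Normal Mixtures with Constant Proportions and Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning coefficient measures the complexity of a singular model in Bayesian inference. Kurumadani (2025) gave a formula for it in semiregular models and applied it to mixtures with constant proportions and one parameter per component.

We show that this formula does not extend, even up to a constant factor, to the same normal mixture with unknown component variances, and we find the formula that replaces it. For $H$ univariate components, any positive constant proportions and a normal true distribution,
$$\lambda=\min_{j\in\mathbb Z_{\ge0}}\left\{\frac j4+\frac{3H}{2(j+1)}\right\}\sim\sqrt{3H/2},$$
whereas the semiregular formula would give $(H+1)/2$. More generally, we obtain the coefficient and its multiplicity for every realizable true distribution. The true components are always assumed to lie in the interior of the parameter region.

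The proportions do not appear in the formula because the first $2H$ moments always define a proper map of $\mathbb R^{2H}$ of degree $\pm H!$. We also show that a mixture with equal proportions is determined by these moments. On a compact parameter region, the minimax rate for the means and standard deviations, in a Wasserstein loss that takes square roots of variance errors, is $n^{-1/(4H)}$ if and only if the proportions are equal.

**Keywords:** real log canonical threshold, singular learning theory, normal mixture, heat polynomial, mapping degree

## 1 Introduction

A mixture model with more components than the data require has a degenerate Fisher information matrix. Half the number of parameters then fails to give the coefficient of $\log n$ in the Bayesian free energy. Watanabe (2009) identified its replacement, the learning coefficient $\lambda$, as a real log canonical threshold. The criterion of Drton and Plummer (2017) takes $\lambda$ and its multiplicity $\mathfrak m$ as input, so explicit values are needed.

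For mixtures with unknown proportions, Yamazaki and Watanabe (2003) gave upper bounds that are linear in the number $H$ of components. Aoyagi (2010) found the exact value for univariate normal components with known variance.

Kurumadani (2025) proved the general formula
$$\lambda=\frac{d-r+rm}{2m}\tag{1.1}$$
for semiregular models. Here $d$ is the number of parameters, $r$ is the Fisher rank, and $m$ is the order of the first nonzero term of the log-likelihood ratio in the degenerate directions. The essential hypothesis, Assumption 1(2) there, requires this term to be linearly independent of the scores in every degenerate direction. It holds for a normal location mixture with constant proportions and a normal true distribution, where (1.1) gives $(H+1)/4$ for all proportions. When the term may vanish in some directions, Kurumadani (2024) yields (1.1) as an upper bound.

Unknown variances have been studied chiefly in point estimation. Ho and Nguyen (2016) related convergence rates to a system of polynomial equations in which the proportions are among the unknowns. Zhang and Zhang (2026) settled the Ho–Nguyen conjecture that nontrivial solutions disappear at the $2H$-th equation. Their sharpness construction uses Gauss–Hermite weights, so it does not apply to prescribed proportions. For known proportions, Lindberg et al. (2025) bounded the number of complex solutions of the generic moment equations by $(2H-1)!!\,H!$. Manole and Ho (2020) found that equal and unequal proportions have different minimax rates when $H=2$, and left larger $H$ open.

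This paper tests how far (1.1) reaches by giving each component of Kurumadani's normal mixture its own unknown variance. For a normal true distribution, Assumption 1(2) is the only condition in the definition of semiregularity that is lost. Nevertheless, (1.1) becomes too large by a factor of order $\sqrt H$. We determine the correct value for all proportions, and we know of no earlier exact value for this model with general $H$. The main step is to count the real solutions of the moment equations. This count also extends the dichotomy of Manole and Ho to every $H$.

Section 2 recalls the volume description of $\lambda$. Section 3 states the results, and Section 4 gives examples. The Main Theorem is proved in Section 5, and Section 6 concludes. The appendices prove the supporting theorems.

### Definitions and Assumptions

Let $\phi(x|a,b)$ be the normal density with mean $a$ and variance $b$. Fix $T_1,\dots,T_H>0$ with sum one, and consider
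$$p(x|\theta)=\sum_{i=1}^HT_i\,\phi(x|\theta_i),\qquad \theta\in\Theta=B^H,\tag{1.2}$$
where $B\subset\mathbb R\times(0,\infty)$ is a compact rectangle with nonempty interior. The prior density is continuous and positive. The true density is
$$q(x)=\sum_{l=1}^L\pi_l\,\phi(x|w_l),$$
with $\pi_l>0$ and distinct interior points $w_l$ of $B$. Put $K(\theta)=\int q\log(q/p(\cdot|\theta))$, and assume that $\Theta_*=K^{-1}(0)$ is nonempty.

Distinct normal densities are linearly independent. Hence $\Theta_*$ is finite. Its points correspond to the partitions $(C_1,\dots,C_L)$ of $\{1,\dots,H\}$ with $\sum_{i\in C_l}T_i=\pi_l$, by setting $\theta_i=w_l$ for $i\in C_l$.

Define polynomials $P_k$ on $\mathbb R^2$ by
$$\exp(au+bu^2/2)=\sum_{k\ge0}P_k(a,b)\frac{u^k}{k!}.$$
For $b>0$, $P_k(a,b)$ is the $k$-th moment of $\phi(\cdot|a,b)$. Also $P_k(x,0)=x^k$, and $P_k(x,-1)$ is the Hermite polynomial $\mathrm{He}_k(x)$. Linear combinations of the $P_k$ are called *heat polynomials*.

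For $z=(a,b)$ and $\rho>0$, put $\rho\cdot z=(\rho a,\rho^2b)$ and $\|z\|=\max(|a|,|b|^{1/2})$. The generating function gives
$$\partial_aP_k=kP_{k-1},\qquad \partial_bP_k=\tfrac12\partial_a^2P_k,\qquad P_k(\rho\cdot z)=\rho^kP_k(z).$$
It also shows that every heat polynomial $P$ satisfies
$$P(w+z)=\sum_{k\ge0}\frac{\partial_a^kP(w)}{k!}P_k(z).\tag{1.3}$$

For $z=(z_1,\dots,z_H)\in(\mathbb R^2)^H$, dilations and translations act on each entry, and $\|z\|=\max_i\|z_i\|$. The *moment map* is
$$E=(e_1,\dots,e_{2H}):\mathbb R^{2H}\to\mathbb R^{2H},\qquad e_k(z)=\sum_{i=1}^HT_iP_k(z_i).$$
Negative second coordinates are allowed, since they will represent increments of variances.

We write $|\cdot|$ for the Euclidean norm. The positive constants $c,C$, and those implicit in $\asymp$, may depend on the model and on $q$.

## 2 Real log canonical thresholds

Let $G\ge0$ be analytic and not identically zero. Its real log canonical threshold $\lambda$ and multiplicity $\mathfrak m$ at a zero are characterized by
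$$\operatorname{vol}\{G\le\varepsilon^2\}\asymp\varepsilon^{2\lambda}\bigl(\log(1/\varepsilon)\bigr)^{\mathfrak m-1}\qquad(\varepsilon\to0),\tag{2.1}$$
where the volume is taken in a small neighborhood of that zero (Watanabe, 2009, Theorem 7.1).

We use (2.1) with $G=K$ to define the local learning coefficient. This does not require $K$ to be analytic. Theorem 5.1 shows that $K$ lies between constant multiples of a polynomial, and such factors do not affect the exponents.

Two rules follow directly from (2.1). For a sum of functions of disjoint sets of variables, both $\lambda$ and $\mathfrak m-1$ add. For a function with finitely many zeros, the global $\lambda$ is the smallest local one, and the global $\mathfrak m$ is the largest multiplicity among the zeros attaining it.

## 3 Main Theorem

For an integer $h\ge1$, put
$$\Lambda(h)=\min_{j\in\mathbb Z_{\ge0}}\left\{\frac j4+\frac{3h}{2(j+1)}\right\}.\tag{3.1}$$
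The minimum is attained at the largest $j$ with $j(j+1)\le6h$. The inequality of arithmetic and geometric means and the choice $j=\lfloor\sqrt{6h}\rfloor$ give
$$\sqrt{3h/2}-\tfrac14\le\Lambda(h)\le\sqrt{3h/2}.$$

**Main Theorem.** *Consider (1.2) under the assumptions of Section 1, with arbitrary positive proportions. Let $\theta_*\in\Theta_*$ correspond to $(C_1,\dots,C_L)$, and put $H_l=|C_l|$. The local learning coefficient and multiplicity at $\theta_*$ are*
$$\lambda_{\theta_*}=\sum_{l=1}^L\Lambda(H_l),\qquad \mathfrak m_{\theta_*}=1+\#\{l: H_l\ge2,\ 6H_l=j(j+1)\text{ for some }j\in\mathbb N\}.$$
*The learning coefficient is the minimum of $\lambda_{\theta_*}$ over $\Theta_*$. In particular, $\lambda=\Lambda(H)$ when $q$ is normal.*

**Remark 3.1.** We compare this with (1.1). Let $H\ge2$, $q=\phi(\cdot|0,1)$ and $\theta_i=(a_i,1+b_i)$. Then $\Theta_*$ is one interior point. The Taylor series of $p/q$ is $1+\sum_{k\ge1}e_k\mathrm{He}_k/k!$, as shown in Lemma A.3, so $r=2$.

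Take $e_1,e_2$ as the two regular coordinates. On $\{e_1=e_2=0\}$, whose tangent space is $\sum T_ia_i=\sum T_ib_i=0$, the leading term of $\log(q/p)$ is
$$F_2=-\tfrac12\Bigl(\sum_iT_ia_ib_i\Bigr)\mathrm{He}_3-\tfrac18\Bigl(\sum_iT_ib_i^2\Bigr)\mathrm{He}_4.$$
Thus $(d,r,m)=(2H,2,2)$. Assumption 1(2) fails because $F_2$ vanishes when all $b_i=0$.

Formula (1.1) would give $(H+1)/2$, which is the term $j=2$ of (3.1). This is strictly too large for every $H\ge3$. For $H=2$ the value is correct, but the multiplicity is two, whereas semiregular models have multiplicity one.

**Remark 3.2.** Minima of the shape (3.1) occur in Aoyagi (2010) and in the upper bounds of Kurumadani (2026). Those arguments have free linear parameters with which to solve the defining equations. With constant proportions, the existence of real solutions has to be proved in another way.

### The Moment Map

Let $\Delta\subset(\mathbb R^2)^H$ be the set of tuples with two equal entries.

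**Theorem 3.1.**

1. *For all positive proportions, $E$ is proper and surjective, with degree $\pm H!$. Every point outside the closed null set $E(\Delta)$ has exactly $H!$ real preimages.*
2. *For equal proportions, $E(z)=E(z')$ if and only if $z'$ is a permutation of $z$.*

Solving $E(z)=(0,\dots,0,1)$ and shrinking $z$ shows that, for any proportions, some non-normal mixture shares its first $2H-1$ moments with a given normal distribution. Part 2 shows that a mixture with equal proportions is determined, among such mixtures, by its first $2H$ moments.

### Consequences for Estimation

Let $\nu_\theta=\sum_iT_i\delta_{\theta_i}$. Let $W(\theta,\theta')$ be the 1-Wasserstein distance between $\nu_\theta$ and $\nu_{\theta'}$ for the metric $\|w-w'\|$ on $\mathbb R^2$. For $n$ independent observations, put
$$\mathcal R_n=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta W(\hat\theta,\theta).$$

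**Theorem 3.2.** *In (1.2), the following bounds hold for large $n$.*

1. *For all proportions, $\mathcal R_n\ge cn^{-1/(4H)}$.*
2. *If the proportions are not all equal, then $\mathcal R_n\ge cn^{-1/(4H+4)}$.*
3. *If every $T_i$ is a multiple of $1/M$ for an integer $M$, then $\mathcal R_n\le Cn^{-1/(4M)}$.*

The first lower bound is therefore attained exactly for equal proportions. The second is attained for $(2,1,\dots,1)/(H+1)$. When $H=2$, these are the exponents $1/8$ and $1/12$ of Manole and Ho (2020).

## 4 Examples

**Example 4.1.** Table 1 lists exact values for a normal true distribution. They hold for all positive proportions.

**Table 1** The learning coefficient and the value suggested by (1.1)

| $H$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 100 |
|---|---|---|---|---|---|---|---|---|
| $(H+1)/2$ | 3/2 | 2 | 5/2 | 3 | 7/2 | 4 | 9/2 | 101/2 |
| $\lambda$ | 3/2 | 15/8 | 11/5 | 5/2 | 11/4 | 3 | 45/14 | 12 |
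| $\mathfrak m$ | 2 | 1 | 1 | 2 | 1 | 2 | 1 | 2 |

**Example 4.2.** Let $T=(0.4,0.3,0.2,0.1)$ and $(\pi_1,\pi_2)=(0.4,0.6)$. The two realization parameters have $C_1=\{1\}$ and $C_1=\{2,4\}$. Their local coefficients are $\Lambda(1)+\Lambda(3)=23/8$ and $2\Lambda(2)=3$, with multiplicities $1$ and $3$. Hence $(\lambda,\mathfrak m)=(23/8,1)$.

## 5 Proof of the Main Theorem

The proof uses the surjectivity in Theorem 3.1 and the following result, which is proved in Appendix A.

Near $\theta_*$, write $\theta_i=w_l+z_i$ for $i\in C_l$. Let $E^{(l)}=(e^{(l)}_1,\dots,e^{(l)}_{2H_l})$ be the moment map of $z^{(l)}=(z_i)_{i\in C_l}$ with proportions $T_i/\pi_l$.

**Theorem 5.1.**

1. *Suppose that $z\in(\mathbb R^2)^H\setminus\{0\}$ has exactly $N$ distinct entries. Then $e_1(z),\dots,e_{2N}(z)$ are not all zero, and $de_1,\dots,de_{2N}$ are linearly independent at $z$.*
2. *Near $\theta_*$, we have $K(\theta)\asymp\sum_l|E^{(l)}(z^{(l)})|^2$.*

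**Example 5.1.** Let $H=2$ and $T=(1/2,1/2)$. The solutions of $e_1=e_2=0$ are $z_{1,2}=(\pm\alpha,-\alpha^2\pm\beta)$, and on them
$$e_3=3\alpha\beta,\qquad e_4=3\beta^2-2\alpha^4.$$
This map of the plane has Jacobian $18\beta^2+24\alpha^4$ and winds twice around the origin. The region $|e_3|,|e_4|\le\varepsilon$ has area of order
$$\int_0^{\varepsilon^{1/4}}\min(\varepsilon^{1/2},\varepsilon/\alpha)\,d\alpha\asymp\varepsilon\log(1/\varepsilon).$$
The coordinates $e_1,e_2$ contribute a further factor $\varepsilon^2$. Thus $(\lambda,\mathfrak m)=(3/2,2)$.

*Proof of the Main Theorem.* By Theorem 5.1(2) and the rules in Section 2, it suffices to find the threshold and multiplicity of $|E|^2$ at the origin for one group of $H$ components.

**A weighted blow-up.** Write $z=\rho\cdot\omega$, with $\omega$ on the Euclidean unit sphere $\Sigma$ and $0<\rho\le1$. The dilation orbits cross $\Sigma$ transversally, and $dz\asymp\rho^{3H-1}\,d\rho\,d\omega$.

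Fix $\omega_0\in\Sigma$ with $N$ distinct entries, and let $e_{s+1}$ be the first of $e_1,e_2,\dots$ that is nonzero at $\omega_0$. By Theorem 5.1(1), we have $s\le2N-1\le2H-1$, and $de_1,\dots,de_s$ are independent at $\omega_0$. These differentials vanish in the direction of the dilation orbit, because $e_1,\dots,e_s$ vanish on that orbit. Their restrictions to $\Sigma$ are therefore independent.

Consequently $y_k=e_k(\omega)$, $1\le k\le s$, are part of a coordinate system on $\Sigma$ centered at $\omega_0$. Over a small coordinate box,
$$|E(\rho\cdot\omega)|^2\asymp\sum_{k=1}^s\rho^{2k}y_k^2+\rho^{2s+2}.$$
The volume of $\{|E|\le\varepsilon\}$ over this box lies between $cI_s(c\varepsilon)$ and $CI_s(C\varepsilon)$, where
$$I_s(\varepsilon)=\int_0^{\varepsilon^{1/(s+1)}}\rho^{3H-1}\prod_{k=1}^{2H-1}\min(1,\varepsilon\rho^{-k})\,d\rho.$$
The factors with $k>s$ equal one on the range of integration.

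**The dominant chart.** Finitely many such boxes cover $\Sigma$, and $I_s$ increases with $s$ for $\varepsilon<1$. By Theorem 3.1, $E$ takes the value $(0,\dots,0,1)$. Hence $s=2H-1$ occurs, whatever the proportions. The exponents in (2.1) are thus those of $I_{2H-1}$.

**Evaluation.** The substitution $\rho=\varepsilon^t$ gives
$$I_{2H-1}(\varepsilon)=\log(1/\varepsilon)\int_{1/(2H)}^\infty\varepsilon^{\psi(t)}\,dt,\qquad \psi(t)=3Ht+\sum_{k=1}^{2H-1}(1-kt)_+.$$
The function $\psi$ is convex and piecewise linear, and it tends to infinity. Hence $2\lambda=\min\psi$. The multiplicity is two if the minimum is attained on an interval, and one otherwise.

The minimum is attained at one of the points $1/(j+1)$ with $0\le j\le2H-1$, where
$$\psi\Bigl(\frac1{j+1}\Bigr)=\frac j2+\frac{3H}{j+1}.$$
Indices $j\ge2H$ satisfy $j(j+1)\ge6H$, so they do not lower the minimum in (3.1). Therefore $\lambda=\Lambda(H)$.

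For $1\le j\le2H-1$, the slope on $(1/(j+1),1/j)$ is $3H-j(j+1)/2$. When $H\ge2$, any positive solution of $j(j+1)=6H$ lies in this range. When $H=1$, the solution $j=2$ does not. This gives the stated multiplicity. $\square$

## 6 Conclusion

Once the variances are unknown, the learning coefficient of Kurumadani's normal mixture has order $\sqrt H$. Formula (1.1) therefore cannot be extended to this model, even up to a constant factor. For a normal true distribution the coefficient still does not depend on the proportions, and the degree of the moment map explains why.

Our proofs count zeros on the real line and do not cover multivariate components. The exact minimax rate for general unequal proportions also remains open.

## Appendix A Proof of Theorem 5.1

The first lemma applies the zero-counting argument of Sturm (1836) for the heat equation.

**Lemma A.1.** *Let $w_1,\dots,w_L\in\mathbb R^2$ be distinct, let $N_l\ge1$, and put $N=\sum_lN_l$. Then*
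$$P\mapsto\bigl(\partial_a^kP(w_l)\bigr)_{1\le l\le L,\ 1\le k\le2N_l}$$
*is a bijection from $\operatorname{span}(P_1,\dots,P_{2N})$ onto $\mathbb R^{2N}$.*

*Proof.* Suppose that $P\ne0$ is in the kernel, and put $Q=\partial_aP$. As a polynomial in $a$, $Q$ has degree at most $2N-1$ and a nonzero leading coefficient independent of $b$. Let $Z(b)$ count its real zeros with multiplicity.

Let $a_0$ be a real zero of $Q(\cdot,b_0)$ of multiplicity $s$. By (1.3), as $\rho\downarrow0$,
$$\rho^{-s}Q(a_0+\rho y,\ b_0\pm\rho^2)\longrightarrow\frac{\partial_a^sQ(a_0,b_0)}{s!}P_s(y,\pm1)$$
locally uniformly in $y\in\mathbb C$. The polynomial $P_s(y,-1)=\mathrm{He}_s(y)$ has $s$ simple real zeros. The polynomial $P_s(y,1)=i^{-s}\mathrm{He}_s(iy)$ has simple zeros, of which $2\lfloor s/2\rfloor$ are nonreal.

Apply Hurwitz's theorem and symmetry under conjugation. For $b$ slightly below $b_0$, all $s$ zeros near $a_0$ are real. For $b$ slightly above $b_0$, exactly $2\lfloor s/2\rfloor$ of them are nonreal. Nonreal zeros of $Q(\cdot,b_0)$ stay nonreal for nearby $b$.

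Thus $Z$ is nonincreasing, and each real zero of multiplicity $s$ lowers it by $2\lfloor s/2\rfloor$. At $w_l$ the multiplicity is at least $2N_l$. So $Z$ falls by at least $2N$ in total, which contradicts $0\le Z\le2N-1$. The map is injective, and the dimensions agree. $\square$

For a function $g$ on $\mathbb R$, let $S(g)$ be its number of sign changes, ignoring zeros. We use three standard facts.

- $S$ is lower semicontinuous under pointwise convergence.
- Convolving a bounded Borel function with a normal density does not increase $S$ (Karlin, 1968, Chapter 5).
- A nonzero, continuous, rapidly decreasing function orthogonal to all polynomials of degree at most $k$ has $S\ge k+1$.

The next lemma is due to Kalai et al. (2010). We recall its proof because Appendix B modifies it.

**Lemma A.2.** *A linear combination $g$ of $N$ normal densities has $S(g)\le2N-2$.*

*Proof.* We use induction, the case $N=1$ being clear. By semicontinuity we may assume that the variances are distinct and the coefficients are nonzero. Let $\gamma\phi(\cdot|a,v)$ be the term of smallest variance. Let $g_0$ be the sum of the other terms, with their variances reduced by $v$. Then $g$ is the pointwise limit, as $\eta\downarrow0$, of
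$$\Bigl(g_0+\frac{\gamma}{2\eta}\mathbf 1_{[a-\eta,a+\eta]}\Bigr)*\phi(\cdot|0,v).$$
For small $\eta$, the function in parentheses has constant sign on $[a-\eta,a+\eta]$ and equals $g_0$ elsewhere. It therefore has at most $S(g_0)+2$ sign changes. $\square$

*Proof of Theorem 5.1(1).* The nonvanishing assertion is the part of the Ho–Nguyen conjecture that excludes solutions (see Zhang and Zhang, 2026), and it follows from Lemma A.2. Take $w=(0,v)$ with $v$ large, and put
$$g=\sum_iT_i\phi(\cdot|w+z_i)-\phi(\cdot|w).$$
Since $z\neq0$, this is a nonzero combination of at most $N+1$ normal densities. Hence $S(g)\le2N$. If $e_1(z)=\dots=e_{2N}(z)=0$, then (1.3) shows that the moments of $g$ of orders $0,\dots,2N$ vanish. This forces $S(g)\ge2N+1$, a contradiction.

For independence, suppose that $\sum_{k\le2N}\gamma_k\,de_k=0$ at $z$. Then $P=\sum_k\gamma_kP_k$ has zero gradient at every $z_i$. By the heat equation, $\partial_aP=\partial_a^2P=0$ at $N$ distinct points. Lemma A.1 gives $P=0$. $\square$

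Homogeneity and compactness now give
$$|E(z)|\ge c\min(\|z\|,\|z\|^{2H}),\tag{A.1}$$
uniformly for proportions in a compact subset of the open simplex. In particular,
$$|e_k(z)|\le C_k\|z\|\,|E(z)|\qquad(k>2H,\ \|z\|\le1).\tag{A.2}$$

**Lemma A.3.** *Fix $w\in\mathbb R\times(0,\infty)$ and $j\ge1$, and put $p_z=\sum_iT_i\phi(\cdot|w+z_i)$. For small $\rho$ and $\|z\|,\|z'\|\le\rho$,*
$$\int p_{z'}\log\frac{p_{z'}}{p_z}\le C\Bigl\{\sum_{k=1}^j\bigl(e_k(z)-e_k(z')\bigr)^2+\rho^{2j+2}\Bigr\}.$$

*Proof.* An affine change of $x$ reduces the claim to $w=(0,1)$. For $|a|,|b|\le1$, the ratio
$$\frac{\phi(x|\zeta a,1+\zeta^2b)}{\phi(x|0,1)}=(1+\zeta^2b)^{-1/2}\exp\Bigl\{\frac{x^2}2-\frac{(x-\zeta a)^2}{2(1+\zeta^2b)}\Bigr\}$$
is holomorphic in $\zeta$ on a fixed small disk. On that disk we may assume that the exponent has modulus at most $(1+x^2)/8$.

Since $\partial_b\phi=\frac12\partial_a^2\phi$ and $\partial_a^k\phi(x|0,1)=\mathrm{He}_k(x)\phi(x|0,1)$, the coefficient of $\zeta^k$ is $P_k(a,b)\mathrm{He}_k(x)/k!$. Cauchy's estimate gives
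$$\Bigl|\frac{p_z}{p_0}-1-\sum_{k=1}^j\frac{e_k(z)\mathrm{He}_k}{k!}\Bigr|\le C\rho^{j+1}e^{x^2/8}.$$
The bound on the exponent also gives $p_z/p_0\ge ce^{-x^2/8}$. The divergence is at most $\int(p_z-p_{z'})^2/p_z$, and the claim follows from $\int e^{3x^2/8}p_0<\infty$. $\square$

*Proof of Theorem 5.1(2).* Put $G=\sum_l|E^{(l)}|^2$. By joint convexity, $K$ is at most the $\pi$-weighted average of the divergences of the individual groups. Apply Lemma A.3 to group $l$ with $z'=0$, $j=2H_l$ and $\rho=\|z^{(l)}\|$. The remainder is absorbed by (A.1), so $K\le CG$.

For the reverse inequality, let $P$ be a heat polynomial. By (1.3),
$$\int P(x,0)(p-q)\,dx=\sum_l\pi_l\sum_{k\ge1}\frac{\partial_a^kP(w_l)}{k!}\,e^{(l)}_k.\tag{A.3}$$
The left side is $O(\sqrt K)$, by the Cauchy–Schwarz inequality and $\int(\sqrt p-\sqrt q)^2\le K$.

Lemma A.1 lets us choose $P$ so that, among the terms with $k\le2H_l$, any specified $e_k^{(l)}$ has coefficient one and the others have coefficient zero. The finitely many terms with $k>2H_l$ are $O(\|z\|\sqrt G)$ by (A.2). Hence $\sqrt G\le C\sqrt K+C\|z\|\sqrt G$, which gives $G\le CK$ near $\theta_*$. $\square$

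## Appendix B Proof of Theorem 3.1

When all coefficients are $\pm1$, a sharper count is possible. We pass to distribution functions and count crossings of all integer levels together.

**Lemma B.1.** *Let $U$ be a sum of $N$ normal distribution functions, each with coefficient $1$ or $-1$. Then*
$$\tilde S(U):=\sum_{k\in\mathbb Z}S(U-k)\le N-1.$$

*Proof.* Like $S$, the count $\tilde S$ is lower semicontinuous and does not increase under normal convolution. It is also unchanged when an integer is added to the function. For $N=1$ it equals zero.

For $N\ge2$, we may assume that the variances are distinct. Let the term of smallest variance have parameters $(a,v)$. Then
$$U=\bigl(U_0\pm\mathbf 1_{(a,\infty)}\bigr)*\phi(\cdot|0,v),$$
where $U_0$ is a sum of the same kind with $N-1$ terms. Since $U_0$ is analytic and nonconstant, semicontinuity allows us to move $a$ slightly so that $U_0(a)\notin\mathbb Z$.

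Now $\tilde S(U_0)$ is the sum of its counts on $(-\infty,a]$ and $(a,\infty)$. Adding the step changes neither count, and the jump at $a$ crosses exactly one integer. Hence $\tilde S(U)\le\tilde S(U_0)+1$, and induction finishes the proof. $\square$

*Proof of Theorem 3.1(2).* Permutations clearly preserve $E$. Conversely, suppose that $E(z)=E(z')$, and take $w=(0,v)$ with $v$ large. Put
$$U(x)=\int_{-\infty}^x\sum_{i=1}^H\bigl\{\phi(y|w+z_i)-\phi(y|w+z_i')\bigr\}\,dy.$$
By (1.3), the moments of $U'$ of orders $0,\dots,2H$ vanish. So $U$ decreases rapidly at both ends, and integration by parts shows that it is orthogonal to all polynomials of degree at most $2H-1$.

If $U\ne0$, then $S(U)\ge2H$, whereas Lemma B.1 gives $S(U)\le2H-1$. Thus $U=0$. Linear independence of normal densities shows that $z'$ is a permutation of $z$. $\square$

*Proof of Theorem 3.1(1).* By (A.1), $E$ is proper, and moving the proportions along a segment gives a proper homotopy. The Brouwer degree of $E$ is therefore independent of the proportions.

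The set $\Delta$ is a finite union of linear subspaces of codimension two. Its complement is connected, and $E(\Delta)$ is closed and null. By Theorem 5.1(1), the Jacobian of $E$ does not vanish off $\Delta$. (For $H=1$ it is identically one.) It therefore has constant sign there, and every point outside $E(\Delta)$ has exactly $|\deg E|$ preimages.

For equal proportions and $z\notin\Delta$, part 2 shows that $E(z)$ has exactly $H!$ preimages, none in $\Delta$. Hence $|\deg E|=H!$ for all proportions. A proper map of nonzero degree is surjective. $\square$

## Appendix C Proof of Theorem 3.2

**Lemma C.1.** *Let the proportions be equal, let $D\subset\mathbb R^2$ be bounded, and let $k\ge1$. There is $C$ such that all $z,z'\in D^H$ satisfy*
$$W(z,z')^{2H}\le C\delta,\qquad |e_k(z)-e_k(z')|\le C\delta,\qquad\text{where }\delta=|E(z)-E(z')|.\tag{C.1}$$

*Proof.* We use induction on $H$, treating all $k$ together. For $H=1$, the map $E(a,b)=(a,a^2+b)$ has a polynomial inverse, which gives the claim.

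By (1.3), a bounded translation of both tuples changes the vector of moment differences by a bounded unipotent triangular matrix. A dilation by a bounded factor $\rho$ multiplies $W$ by $\rho$, the $k$-th difference by $\rho^k$, and $\delta$ by at least $c\rho^{2H}$.

These observations have two consequences. First, (C.1) on the unit ball implies
$$|e_k(z)-e_k(z')|\le C\rho\,\delta\qquad(k>2H,\ \ \|z\|,\|z'\|\le\rho\le1).\tag{C.2}$$
Second, it suffices to prove (C.1) on the compact set of pairs with $z_1=0$ and $\max(\|z\|,\|z'\|)=1$. We work near one such pair.

If its two tuples are not permutations of each other, then $\delta$ is bounded below nearby by Theorem 3.1(2), and (C.1) holds. Otherwise, reorder them to be equal. The common tuple has distinct entries $w_1,\dots,w_L$ with $L\ge2$, so their multiplicities satisfy $H_l<H$.

For a pair within distance $\rho$ of this one, let $\delta_k^{(l)}$ be the difference of the moments $e_k^{(l)}$ of group $l$, centered at $w_l$. Put
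$$\gamma=\max_l\max_{k\le2H_l}|\delta_k^{(l)}|.$$
The induction hypothesis and (C.2) give $|\delta_k^{(l)}|\le C\rho\gamma$ for $k>2H_l$. For every heat polynomial $P$, (1.3) gives
$$\sum_i\{P(z_i)-P(z_i')\}=\sum_lH_l\sum_{k\ge1}\frac{\partial_a^kP(w_l)}{k!}\,\delta_k^{(l)}.$$

Choose $P\in\operatorname{span}(P_1,\dots,P_{2H})$ by Lemma A.1, as after (A.3). The left side is $O(\delta)$, so $\gamma\le C\delta+C\rho\gamma$. Thus $\gamma\le C\delta$ for small $\rho$.

Taking $P=P_k$ now proves the second inequality of (C.1). For the first, $W$ is at most the largest of the Wasserstein distances $W_l$ within the groups. For small $\rho$, induction gives $W_l^{2H}\le W_l^{2H_l}\le C\gamma$. $\square$

**Lemma C.2.** *If the proportions are not all equal, there are $z,z'$ with $\nu_z\ne\nu_{z'}$ and $e_k(z)=e_k(z')$ for all $k\le2H+1$.*

*Proof.* The map $E$ is a local diffeomorphism off $\Delta$. Hence the closed semialgebraic set $E^{-1}(E(\Delta))$ has codimension at least two, and its complement $\Omega$ is connected. By Theorem 3.1, the restriction of $E$ to $\Omega$ is a covering with $H!$ sheets.

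Suppose that no such pair exists. Let $\Omega_+$ be the set of points of $\Omega$ that maximize $e_{2H+1}$ within their fiber. It is nonempty and closed in $\Omega$.

It is also open. Let $z\in\Omega_+$, and let $z'$ lie in the same fiber. If $e_{2H+1}(z')<e_{2H+1}(z)$, this inequality persists on the two sheets nearby. If the values are equal, then $\nu_{z'}=\nu_z$ by our supposition. Both tuples have distinct entries, so they differ by a permutation that preserves the proportions. This permutation preserves every $e_k$ and carries one sheet to the other, so the equality persists as well.

Thus $\Omega_+=\Omega$, and all $H!$ points of a fiber differ by permutations that preserve the proportions. Every permutation must then preserve them, which is a contradiction. $\square$

*Proof of Theorem 3.2.* Suppose that $\nu_z\ne\nu_{z'}$ and that $e_k(z)=e_k(z')$ for $k\le j$. Take $w$ in the interior of $B$, and put
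$$\theta=w+\rho\cdot z,\qquad\theta'=w+\rho\cdot z',\qquad\rho=n^{-1/(2j+2)}.$$
Then $W(\theta,\theta')=\rho W(z,z')$. By Lemma A.3, the divergence between the two sample distributions is bounded in $n$. Le Cam's two-point bound (Tsybakov, 2009, Section 2.2 and Theorem 2.2) gives $\mathcal R_n\ge c\rho$.

For part 1, Theorem 3.1 provides $z$ with $E(z)=(0,\dots,0,1)$, and we take $z'=0$ and $j=2H-1$. For part 2, Lemma C.2 provides a pair with $j=2H+1$.

For part 3, repeat the $i$-th component $MT_i$ times to obtain a mixture of $M$ components with equal proportions. Let $\hat\theta\in\Theta$ minimize the Euclidean distance between the first $2M$ model moments and the sample moments. The moment error of $\hat\theta$ is at most twice that of the sample. Its expectation is therefore $O(n^{-1/2})$, uniformly on $\Theta$. Lemma C.1 and Jensen's inequality give $\mathbb E_\theta W(\hat\theta,\theta)\le Cn^{-1/(4M)}$. $\square$
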